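# Noisy active rotator networks need polynomially many deterministic equations on the time scale $N$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many deterministic differential equations (DEs) are needed to reproduce the averaged order parameter of $N$ coupled active rotators with individual white noises and a common input. Hasegawa's dynamical mean-field approximation uses three DEs for every $N$.

We assume that the coupling $w$ and the noise intensity $D$ satisfy $w>2D>0$, and that the pinning force exceeds an explicit threshold smaller than $w$. Let $r$ be the order parameter of the synchronized state without pinning, and fix $\varepsilon<r$. We prove that, for large $N$, **every** system of fewer than $N^{1/16}$ DEs makes an error greater than $\varepsilon$ by time $2N$ for some input. The amplitude of this input is bounded by a large constant independent of $N$. Since $r\to1$ as $D/w\to0$, at weak noise such systems are in the worst case hardly better than the constant prediction zero.

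Conversely, $O(N^2)$ DEs with an unrestricted output function suffice up to time $2N$. On a fixed time interval, a number independent of $N$ suffices.

## I. INTRODUCTION

The active rotator (AR) network of Shinomoto and Kuramoto [1] is a standard model of noisy excitable ensembles. Its Fokker–Planck equation (FPE) has infinitely many degrees of freedom, so it is often replaced by a few deterministic DEs. Kurrer and Schulten [2] used two for $N=\infty$. For finite $N$, the moment method of Rodriguez and Tuckwell [3] requires $N(N+3)/2$. Hasegawa [4] reduced this number to three in his dynamical mean-field approximation (DMA), which follows the mean phase and the local and global variances. He also applied DMA to networks driven by an input.

Later work has improved such reductions. Cumulant truncations go beyond the Gaussian assumption for $N=\infty$ [5,6], and Cauchy noise admits an exact reduction in that limit [7]. For circular cumulants, only the first truncation corresponds to a probability distribution [8]. Finite-size corrections have been estimated to all orders in $1/N$ [9]. Finite-size noise is known to make the collective phase diffuse on the time scale $N$ [10,11]. Limits on reduction to linear subspaces have been studied through Kolmogorov widths [12]. To our knowledge, none of these results excludes a well-chosen nonlinear system whose size is independent of $N$.

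Here we exclude it on the time scale $N$. At fixed noise intensity and fixed tolerance, the number of DEs must grow as a power of $N$. The proof shows that a bounded input can record polynomially many signs in the probability law of the collective phase. A later input can then convert any chosen pattern of signs into a macroscopic response.

Several ingredients are borrowed. The use of the Borsuk–Ulam theorem comes from nonlinear approximation theory [13]. Collective phase sensitivity is due to Kawamura *et al.* [14], and type-0 resetting to Winfree [15]. For the Möbius action of sinusoidal forces, see [16]. Compressing cells and then moving them one at a time is a strategy used in the control of neural differential equations [17].

Section II states the results and introduces the collective phase. Section III proves the bounds, using two lemmas derived in the appendices. Sections IV and V contain discussions and conclusions.

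## II. DETERMINISTIC CLOSURES

### A. Basic formulation

The network of [4], with a common input $I(t)$, is

$$
d\phi_i=\Big[c+I(t)-a\sin\phi_i+\frac wN\sum_j\sin(\phi_j-\phi_i)\Big]dt+\sqrt{2D}\,dB_i,\qquad \phi_i(0)=0. \tag{1}
$$

The $B_i$ are independent Brownian motions, $a,w,D>0$, and $c$ is real. We call $c+I$ the *drive*. An input is admissible if it is deterministic, piecewise continuous on $[0,T]$, and satisfies $|I|\le g$. The quantity to be predicted is

$$
z(t)=\mathbb E\,\frac1N\sum_j e^{i\phi_j(t)} .
$$

A *closure with $n$ equations* is a system

$$
\dot X=F(t,X,I(t)),\qquad X(0)=X_0\in\mathbb R^n,\qquad \hat z(t)=H(t,X(t)). \tag{2}
$$

We require that solutions exist uniquely on $[0,T]$, and that $X(t)$ depend continuously on the input in the supremum norm. The data $F,H,X_0$ may depend arbitrarily on $N$, $T$ and all model parameters. DMA is the example $X=(\mu,\gamma,\rho)$, $\hat z=e^{i\mu-\gamma/2}$.

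Let $N_{eq}(\varepsilon;N,T,g)$ be the least $n$ for which some closure satisfies $|z-\hat z|\le\varepsilon$ on $[0,T]$ for all admissible inputs. Put

$$
A(x)=\frac{\int_0^{2\pi}\cos\phi\; e^{x\cos\phi}d\phi}{\int_0^{2\pi}e^{x\cos\phi}d\phi},\qquad a_*=\max_{x\ge0}\,[wA(x)-Dx]<w .
$$

As is well known, $A(x)/x$ decreases strictly from $1/2$ to $0$ on $x>0$. For $w>2D$, the equation $r=A(wr/D)$ therefore has a unique positive root $r$.

**Theorem 1.** *Let $w>2D$, $a>a_*$ and $0<\varepsilon<r$. There are constants $g_0$ and $N_0$, depending only on $a,c,w,D,\varepsilon$, such that*

$$
N_{eq}(\varepsilon;N,T,g)\ge N^{1/16}\qquad\text{for } N\ge N_0,\quad T\ge2N,\quad g\ge g_0 .
$$

**Theorem 2.** *For all $N$ and all positive $a,w,D,\varepsilon,T,g$,*

$$
N_{eq}(\varepsilon;N,T,g)\le\Big\lceil\frac{gT}{\varepsilon}\,\min\Big\{a\sqrt{\frac{NT}{2D}},\ e^{(a+2w)T}\Big\}\Big\rceil .
$$

### B. Various quantities

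**Distribution of phases**

Let $m_t=N^{-1}\sum_j\delta_{\phi_j(t)}$ and $Z(m)=\int e^{i\phi}m(d\phi)$, so that $z=\mathbb E Z(m_t)$. Primes on distributions denote $\phi$-derivatives. For a constant drive $\Omega$, the FPE of the infinite network is

$$
\partial_tm=V_\Omega(m):=Dm''-\Big[\Big(\Omega-a\sin\phi+w\int\sin(\psi-\phi)\,m(d\psi)\Big)m\Big]' . \tag{3}
$$

We write $S^\Omega_t$ for its flow on distributions of mass one, and $\|\cdot\|$ for the Sobolev norm $H^{-2}$. The set $\mathcal P$ of probability measures is compact and invariant.

The transport term is a quadratic polynomial from $H^k$ to $H^{k-1}$, and the heat semigroup regains one derivative at the cost $t^{-1/2}$. The standard theory of semilinear parabolic equations [18, Ch. 3] therefore gives two facts:

- For $t>0$, $S_t^\Omega$ is a bounded holomorphic map from a complex $H^{-4}$-neighborhood of $\mathcal P$ into every $H^k$. It is jointly analytic in $(t,m)$.
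- On bounded time intervals, solutions are Lipschitz in $\|\cdot\|$ with respect to the initial value and to the supremum norm of a time-dependent drive.

**Collective phase**

Suppose that Eq. (3) has a stable cycle $S_t^\Omega p_\theta=p_{\theta+\omega t}$, with $\theta\in\mathbb R/2\pi\mathbb Z$. On its basin $U\subset\mathcal P$, the collective phase $\Theta$ is the asymptotic phase:

$$
\Theta(p_\theta)=\theta,\qquad \Theta(S_t^\Omega m)=\Theta(m)+\omega t . \tag{4}
$$

We measure the distance from the cycle by $\Delta(m)=\|m-p_{\Theta(m)}\|$.

**Phase sensitivity**

The response of $\Theta$ to a weak input is

$$
\Gamma(m)=-\mathrm d\Theta(m)[m'],\qquad \Gamma(p_\theta)=\sum_k\Gamma_ke^{ik\theta}.
$$

**Resetting map**

Setting the drive to zero for a time $t_*$ changes the phase $\theta$ into

$$
f(\theta)=\Theta(S^0_{t_*}p_\theta).
$$

**Lemma 1** (Appendix A). *Under the assumptions of Theorem 1, there are $\Omega,t_*>0$ and a cycle of smooth probability densities with the following properties.*

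*(a) The basin $U$ is open in $\mathcal P$, and $\Theta$ is real analytic on a neighborhood of $U$. Near the cycle, $\Delta(S_t^\Omega m)\le Ce^{-\lambda t}\Delta(m)$ with $\lambda>0$.*

*(b) $\Gamma_0\ne0$ and $\Gamma_1\ne0$.*

*(c) $U$ contains $\delta_0$ and all $S^0_{t_*}p_\theta$. The map $f$ is analytic and nonconstant, with values in the arc $(-1,1)$.*

*(d) $|Z(p_0)-Z(p_\pi)|>2\varepsilon$.*

These objects are fixed from now on. Constants never depend on $N$, and $o(1)$ refers to $N\to\infty$.

## III. DERIVED RESULTS

### A. Control of the collective phase

Put $\eta=N^{-1/3}$. We use two kinds of input segments, called operations.

A *flow operation* is specified by a vector field $Y(\theta)=\alpha_0+\mathrm{Re}(\alpha_1e^{i\theta})$ and a number $\tau\in[1,\ln N]$. The coefficients $\alpha_0\in\mathbb R$ and $\alpha_1\in\mathbb C$ are bounded by a fixed constant. The duration $t_1$ is the least multiple of $2\pi/\omega$ not smaller than $\tau/\eta$. With time counted from the start of the operation, the drive is $\Omega+u(t)$, where

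$$
u(t)=\frac{\tau}{t_1}\Big[\frac{\alpha_0}{\Gamma_0}+\mathrm{Re}\,\frac{\alpha_1e^{-i\omega t}}{\Gamma_1}\Big]. \tag{5}
$$

A *reset operation* has drive $0$ for the time $t_*$. It then has drive $\Omega$ for the least multiple of $2\pi/\omega$ not smaller than $\ln^2N$.

A *program* has drive $\Omega$ on $[0,N]$, followed by operations that end by time $2N$. For large $N$, all programs are admissible with $g_0=|c|+\Omega+1$.

**Lemma 2** (Appendix B). *The following statements hold simultaneously with probability $1-o(1)$, uniformly over programs.*

*(a) $\Theta(m_N)$ is within $N^{-1/7}$ of a random angle whose density is bounded by a constant. This constant depends only on the model parameters and the objects of Lemma 1.*

*(b) $\Delta(m_t)\le C\eta$ at the end of each operation.*

*(c) Each flow operation replaces $\Theta$ by its image under the time-$\tau$ flow of $Y$, with error at most $Ce^{\tau|\alpha_1|}\eta\ln^2N$.*

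*(d) Each reset replaces $\Theta$ by $f(\Theta)$, with error at most $C\eta\ln^2N$.*

### B. A localized map

We use the coordinate $x=\tan(\theta/2)$. The fields $Y$ generate all orientation-preserving Möbius maps of $x$. In particular, $b(1+\cos\theta)$ gives translation by $b$ in unit time, and $\pm\sin\theta$ gives dilation by $e^{\pm\tau}$.

By Lemma 1(c), $f$ has a maximum of finite even order $2k$. In projective coordinates centered at the maximum point and at its image, the Schwarzian derivative is

$$
\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2=-\frac{4k^2-1}{2x^2}+O(|x|^{-1}).
$$

Choose points $x_0,x_1$ close to the maximum point and on opposite sides of it, with $f(x_0)=f(x_1)$ and $f'(x_0)>0>f'(x_1)$. The Schwarzian derivative is negative at $x_0$.

Let $M_2$ be an orientation-preserving Möbius map sending $\infty$ to $x_0$ and $0$ to $x_1$. Choose another such map $M_1$ so that $J=M_1\circ f\circ M_2$ agrees with the identity to second order at $\infty$. Möbius maps preserve the sign of the Schwarzian derivative, so

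$$
1/J(1/t)=t-\kappa_0t^3+O(t^4),\qquad\kappa_0>0 .
$$

Conjugating by a dilation makes $\kappa_0=1$. Thus

$$
J(y)=y+\frac1y+O(y^{-2})\quad(y\to\infty),\qquad J(y)=\frac{\kappa}{y}+O(1)\quad(y\to0), \tag{6}
$$

where $\kappa\ne0$ because $f'(x_1)\ne0$.

We define the *gate* with pole $b$ and scale $s$ by

$$
G_{b,s}(x)=b+s\,J\Big(\frac{x-b}{s}\Big).
$$

The expansion at infinity may be differentiated. Hence there is $C_0\ge2$ such that, whenever $|x-b|\ge C_0s$,

$$
\frac12\le\frac{(x-b)\,[G_{b,s}(x)-x]}{s^2}\le2,\qquad 0<G_{b,s}'(x)\le1-\frac{s^2}{2(x-b)^2}. \tag{7}
$$

On each of these two half-lines, the gate pushes points away from its pole and does not increase distances.

For bounded $b$ and $N^{-1}\le s\le e^{-1}$, a gate is a composition of boundedly many operations. Two are dilations, with Lipschitz constant $1/s$ on the circle. The others have bounded Lipschitz constants. By Lemma 2, the network performs the gate in time $O(\eta^{-1}\ln N)$, with phase error

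$$
O(s^{-2}\eta\ln^2N). \tag{8}
$$

The duration does not depend on $b$, and the input depends continuously on $b$ in the supremum norm.

### C. Proof of Theorem 1

Suppose that a closure with $n<N^{1/16}$ equations has error at most $\varepsilon$. We fix a large constant $L$ and then a much larger constant $Q$. Put

$$
K=\lceil N^{1/16}\ln N\rceil,\qquad s_k=\frac{2L}{K(\ln K)^{2k}}\quad(k=0,1,2,3),\qquad \varrho=K^{-9/4}.
$$

Note that $\varrho=o(s_3^2)$.

We shall use $K^{1+o(1)}$ gates, with scales $s_1,s_2,s_3$. Their total duration is $o(N)$. All positions that we follow are bounded between gates, so errors in $x$ and in $\theta$ are comparable. By Eq. (8), the sum of all gate errors is

$$
K^{3+o(1)}N^{-1/3}=K^{-7/3+o(1)}=o(\varrho). \tag{9}
$$

While an error-free trajectory stays at distance at least $\frac32C_0s$ from the pole of each gate, Eq. (7) shows that these errors at most add.

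We also use the following consequence of Eq. (7). Consider at most $K+1$ gates of scale $s_k$. Suppose their poles are separated from one another, and from a given point, by at least a constant times $s_{k-1}$. As long as the point stays within $O(s_k)$ of its initial position, their total contribution to its displacement is

$$
O\Big(\sum_{j\le K+1}\frac{s_k^2}{j\,s_{k-1}}\Big)=O\Big(\frac{s_k}{\ln K}\Big)=o(s_k). \tag{10}
$$

**Step 1: concentration near $K$ points**

Put $b_j=-L+js_0$ for $0\le j\le K$, and define the cells

$$
\mathcal C_j=[\,b_{j-1}+2C_0s_1,\ b_j-2C_0s_1\,],\qquad 1\le j\le K .
$$

A *sweep* applies $G_{b_0,s_1},\dots,G_{b_K,s_1}$ in order.

Take a point of $\mathcal C_j$. By Eq. (10), all poles except the nearest move it by $o(s_1)$ in total. The nearest pole pushes it away by $O(s_1)=o(s_0)$. If its initial distance from that pole is at most $3C_0s_1$, the push is at least $s_1/(8C_0)$. Hence a sweep maps $\mathcal C_j$ into itself, and intermediate positions stay at least $\frac32C_0s_1$ from all poles.

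By Eq. (7), the derivative of a sweep on $\mathcal C_j$ is positive and at most

$$
1-\frac{s_1^2}{2s_0^2}=1-\frac1{2\ln^4K}.
$$

After $\lceil\ln^6K\rceil$ sweeps, the image of $\mathcal C_j$ lies within $o(\varrho)$ of a point $y_j\in\mathcal C_j$. The points $y_j$ are at least $4C_0s_1$ apart.

**Step 2: recording signs**

Given $\sigma\in[-1,1]^K$, apply for $j=1,\dots,K$ the gate with scale $s_2$ and pole

$$
y_j-(11-9\sigma_j)\,C_0s_2 .
$$

Let $y_j(\sigma)$ be the final image of $y_j$. The gates with indices other than $j$ move it by $o(s_2)$. Its own gate moves it to the right by $O(s_2)$. This displacement is at least $(1-o(1))s_2/(4C_0)$ if $\sigma_j=1$, and at most $(1+o(1))s_2/(10C_0)$ if $\sigma_j=-1$. Therefore

$$
|y_j(\sigma)-y_j(-\sigma)|\ge\frac{s_2}{8C_0}\qquad\text{if }|\sigma_j|=1. \tag{11}
$$

**Step 3: two records that the closure cannot distinguish**

For $\xi$ in the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, the polynomial $P_\xi(j)=\sum_{k=0}^n\xi_kj^k$ has at most $n$ zeros. The $(n+1)$th smallest of $|P_\xi(1)|,\dots,|P_\xi(K)|$ is thus a positive continuous function of $\xi$. Let $h>0$ be its minimum, and set

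$$
\sigma_j(\xi)=\max\{-1,\min\{1,P_\xi(j)/h\}\}.
$$

The map $\xi\mapsto\sigma(\xi)$ is continuous and odd. All but at most $n$ of its coordinates equal $\pm1$.

The closure state at the end of Step 2 is a continuous map $\mathbb S^n\to\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\xi$. Fix $\sigma=\sigma(\xi)$. Under any common continuation of the input, the closure gives identical outputs for the records $\sigma$ and $-\sigma$.

Call $j$ *good* if $|\sigma_j|=1$. The part of $[-L,L]$ outside the good cells, enlarged by $O(N^{-1/7})$, has length

$$
O(Ks_1+KN^{-1/7}+ns_0)=o(1).
$$

By Lemma 2(a), $\tan(\Theta(m_N)/2)$ lies in a good cell with probability at least $1-C/L-o(1)$, where $C$ is independent of $L$.

**Step 4: reading the record**

By Eq. (11), the points $y_j(\pm\sigma)$ with good $j$ are pairwise at least $s_2/(8C_0)$ apart. We move the points $y_j(\sigma)$ to $Q$, one at a time, using gates of scale $s_3$.

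Let $y$ be the current position of the point to be moved, and write the pole as $b=y-s_3^2\zeta$. For $\zeta$ in a compact set not containing zero, Eq. (6) gives

$$
G_{b,s_3}(y)=y+\kappa/\zeta+O(s_3).
$$

By the intermediate value theorem, there is $\zeta=\kappa/(Q-y)+o(1)$ with $G_{b,s_3}(y)=Q$. Since $\varrho=o(s_3^2)$, every point within $\varrho$ of $y$ is sent to $Q+o(1)$.

By Eq. (10) and induction, each point not yet selected has moved by only $o(s_3)$ in this step. The separation of the remaining points and the poles therefore persists. Points already near $Q$ move by $O(Ks_3^2)=o(1)$ under the later gates.

Apply this same sequence of gates after both records. Suppose that the phase at time $N$ lies in a good cell and that the conclusions of Lemma 2 hold. By Step 1 and Eq. (9), the actual position stays within $\varrho$ of its reference point until that point is selected. Consequently:

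- after the record $\sigma$, the final position is $Q+o(1)$;
- after the record $-\sigma$, the reference point is never selected, and the final position lies in $[-L-1,L+1]$.

Finally, apply the dilation $x\mapsto x/\sqrt Q$. The phase is now within $O(L/\sqrt Q)$ of $\pi$ in the first case, and of $0$ in the second. By Lemma 2(b) and $|Z|\le1$, the two true responses satisfy

$$
|z_\sigma-z_{-\sigma}|\ge|Z(p_\pi)-Z(p_0)|-\frac CL-\frac{CL}{\sqrt Q}-o(1),
$$

with $C$ independent of $L$ and $Q$. By Lemma 1(d), the right side exceeds $2\varepsilon$ when $L$, then $Q$, then $N$ are large enough. The closure predicts the same value in both cases, which is a contradiction. ∎

### D. Proof of Theorem 2

Put $h=T/n$, and let

$$
\dot X_k=I(t)\,\mathbf 1_{\{t<kh\}},\qquad X_k(0)=0,\qquad 1\le k\le n .
$$

The state at time $t$ determines the average of $I$ on each grid interval intersected with $[0,t]$. Let $\bar I$ be the piecewise constant input with these values, and let $H(t,X)$ be the true response to $\bar I$ at time $t$.

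The integrals of $I$ and $\bar I$ agree at time $t$ and differ by at most $gh$ before it. Subtract the respective integrals from the phases. The drifts of the two resulting systems differ by at most $agh$ in each coordinate.

By Girsanov's theorem, the relative entropy of their laws is at most $NTa^2g^2h^2/(4D)$. Pinsker's inequality gives

$$
|z-\hat z|\le agh\sqrt{NT/(2D)} .
$$

Alternatively, drive both systems with the same noises. Gronwall's inequality bounds every phase difference, and hence $|z-\hat z|$, by $ghe^{(a+2w)T}$. The stated value of $n$ makes the smaller bound at most $\varepsilon$. ∎

## IV. DISCUSSIONS

The assumptions of Theorem 1 include the main parameter set of [4], namely $a=1.05$ and $w=1$, for every $0<D<1/2$. At $D=0.05$ we have $r\approx0.97$, whereas the prediction $\hat z\equiv0$ never errs by more than $1$.

Hasegawa attributes the errors of DMA to departures from a Gaussian distribution as the noise grows. Theorem 1 gives an obstruction that is present at arbitrarily weak fixed noise. For the inputs in the proof, each realization of the network is, with high probability, near the cycle between operations. A single random phase then describes it. A deterministic closure must instead describe the law of that phase, and this law can hold the whole record. No choice of moments, cumulants or other variables avoids this.

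The theorem concerns the worst input. It does not contradict the good agreement found in [4] for the stationary state without input. The constants $g_0$ and $N_0$ are not computed, so we claim nothing for a particular size such as $N=100$.

The closure in Theorem 2 has an expensive output function and is not meant for computation. It shows that no superpolynomial lower bound holds for closures (2) at $T=2N$. The exponent $1/16$ is not optimized. We have not determined the true exponent, the shortest time on which polynomial growth occurs, or whether the conditions on $a$ and $w$ are necessary.

## V. CONCLUSIONS

For inputs bounded independently of $N$, we have proved the following.

1. On a fixed time interval, every fixed accuracy is attainable with a number of DEs independent of $N$.
2. Let $w>2D$, $a>a_*$ and $\varepsilon<r$, and let the input bound be large enough. At $T=2N$ and for large $N$,
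$$
N^{1/16}\le N_{eq}\le CN^2 .
$$

In the second regime, no improvement of DMA can be accurate for all admissible inputs while keeping its size independent of $N$.

## APPENDIX A: DERIVATION OF LEMMA 1

A rapid drive averages out the pinning force. We therefore perturb the synchronized states of the unpinned model, in the spirit of [21].

**1. The unpinned flow**

Let $S_t^\infty$ and $V_\infty$ denote the flow and vector field of Eq. (3) with $a=0$ and zero drive. At zero drive, with or without pinning,

$$
D\int m\ln m-\frac w2|Z|^2-a\,\mathrm{Re}\,Z
$$

is a strict Lyapunov function. The equilibria satisfy $m\propto\exp\{\mathrm{Re}[(a+wZ)e^{-i\phi}]/D\}$.

For $a=0$, the equilibria are the uniform density and the circle

$$
q_\theta(\phi)=q(\phi-\theta),\qquad q\propto e^{wr\cos\phi/D}.
$$

We use the following theorem of [19]. For $w>2D$, the linearization $\mathcal L$ at $q$, acting on distributions of mass zero, is self-adjoint with discrete spectrum in a weighted $H^{-1}$ space. Zero is a simple eigenvalue, with eigenfunction $q'$, and all other eigenvalues are negative. By smoothing, $e^{t\mathcal L}$ then converges in the operator norm of $H^{-2}$ to a projection $E$ onto the span of $q'$.

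Every $m\in\mathcal P$ with $Z(m)\ne0$ approaches the circle (see also [20]). Indeed, its limit set is a connected set of equilibria, and

$$
\dot Z=(w/2-D)Z-\tfrac w2\,\bar Z Z_2,\qquad Z_2=\int e^{2i\phi}m(d\phi).
$$

Thus $Z$ never vanishes. Convergence to the uniform density would give $Z_2\to0$ and force $|Z|$ to grow, which is impossible.

**2. Asymptotic phase**

Fix $T_0$ so large that the derivative of $P=S^\infty_{T_0}$ at $q$ is close to $E$. On a small complex polydisc about $q$, use coordinates $(\alpha,y)$ along $q'$ and $\ker E$. Let $\tilde P=(\tilde P_1,\tilde P_2)$ be any holomorphic map sufficiently close to $P$ that has a curve of fixed points passing near $q$. The map $P$ itself qualifies.

By contraction, the equation $y=\tilde P_2(\alpha,y)$ has a unique holomorphic solution $y=y_*(\alpha)$. The scalar function $\tilde P_1(\alpha,y_*(\alpha))-\alpha$ has a continuum of zeros, so it vanishes identically.

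The derivative of $\tilde P$ is close to $E$. One iteration therefore at least halves $\|y-y_*(\alpha)\|$, and changes $\alpha$ by at most that quantity. On a smaller polydisc, $\tilde P^k$ converges geometrically to a holomorphic retraction $\tilde\Pi$ onto the fixed curve. The constants are uniform in $\tilde P$. Hence $\tilde\Pi$ and its derivatives converge to those of the retraction $\Pi$ for $P$ as $\tilde P\to P$.

Finitely many rotated polydiscs cover the circle, and composition with iterates extends the retractions to the basins. In particular, $\Theta_\infty=\arg Z\circ\Pi$ is real analytic near $\{m\in\mathcal P:Z(m)\ne0\}$. It is invariant under $S_t^\infty$, equivariant under rotations, and odd under the reflection $\phi\mapsto-\phi$.

**3. The reset**

Restore the pinning and keep the drive zero. At an equilibrium, $Z$ is parallel to $a+wZ$, so both are real. Writing $a+wZ=Dx$ gives $a=Dx-wA(x)$.

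This equation has no root $x\le0$, because $a>a_*$. It has exactly one positive root, because $a/x+wA(x)/x$ decreases strictly from $\infty$ to $0$. So there is a unique equilibrium $m_*$, which is even and has $Z(m_*)>0$.

The Lyapunov function shows that every complete orbit in $\mathcal P$ equals $m_*$. By compactness, $S_t^0\to m_*$ uniformly on $\mathcal P$. Since $\Theta_\infty(m_*)=0$, for large $t$ the map

$$
f_t^\infty(\theta)=\Theta_\infty(S_t^0q_\theta)
$$

is defined on the whole circle and has values in $(-\frac12,\frac12)$.

Along the even solution $S_t^0q$ we have $\dot Z=\frac12(a+wZ)(1-Z_2)-DZ$, so $Z$ stays positive. The derivative $\partial_\theta f_t^\infty(0)$ is therefore defined for all $t\ge0$. It is continuous in $t$, analytic for $t>0$, and equal to $1$ at $t=0$. We fix a large $t_*$ at which it is nonzero. Then $f_{t_*}^\infty$ is nonconstant.

**4. The cycle for a rapid drive**

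Let $R_\beta$ denote rotation by $\beta$. The function $R_{-\Omega t}S_t^\Omega m$ solves Eq. (3) with zero drive and pinning force $-a\sin(\phi+\Omega t)$. Its bounds on finite time intervals are thus independent of $\Omega$. By Gronwall's inequality, its distance from $S_t^\infty m$ on such an interval is at most a constant times

$$
\sup_t\Big\|\int_0^te^{D(t-s)\partial_\phi^2}\big[\sin(\phi+\Omega s)\,S_s^\infty m\big]'ds\Big\| .
$$

End intervals of length $h$ contribute $O(h^{1/2})$. On the rest, integration by parts in $s$ gives $O_h(1/\Omega)$. The distance therefore tends to zero as $\Omega\to\infty$, uniformly on a complex neighborhood of $\mathcal P$. Smoothing and Cauchy's estimates give convergence in every $H^k$ at positive times, together with derivatives in $m$.

Take $\Omega\to\infty$ through multiples of $2\pi/T_0$. For bounded $\beta$,

$$
S^\Omega_{T_0+\beta/\Omega}\,m\ \longrightarrow\ R_\beta P(m)\qquad\text{in $C^1$ with respect to }(m,\beta). \tag{A1}
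$$

For the $\beta$-derivative we used $V_\Omega(m)/\Omega=-m'+O(1/\Omega)$ on smooth densities.

The equations $R_\beta P(m)=m$ and $E(m-q)=0$ have the nondegenerate solution $(q,0)$. By the implicit function theorem, the corresponding equations for the left side of (A1) have a locally unique solution $(p_0,\beta_\Omega)\to(q,0)$. The density $p_0$ is positive, since it converges smoothly to $q$.

Every point on the orbit of $p_0$ is fixed by $P_\Omega=S^\Omega_{T_0+\beta_\Omega/\Omega}$. By (A1), $S^\Omega_{\beta/\Omega}p_0\to q_\beta$ in $C^1$ for $0\le\beta\le3\pi$. The orbit therefore crosses the section $E(m-q)=0$ again near $\beta=2\pi$. By local uniqueness, it does so at $p_0$. We obtain an analytic cycle with $\omega/\Omega\to1$ and $p_\theta\to q_\theta$ in $C^1$.

Apply Step 2 to $\tilde P=P_\Omega$, and define $\Theta$ by $\tilde\Pi m=p_{\Theta(m)}$. The flow commutes with $P_\Omega$, so Eq. (4) and part (a) follow.

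For large $\Omega$, each compact subset of the unpinned basin lies in $U$, and $\Theta\to\Theta_\infty$ there with first derivatives. Hence $\delta_0\in U$ and $f\to f_{t_*}^\infty$ uniformly, which proves (c). Part (d) follows from $|Z(p_0)-Z(p_\pi)|\to2r$.

**5. The sensitivity**

Put $\ell=\mathrm d\Theta_\infty(q)$ and $\chi=\ell[(q\cos\phi)']$. The functional $\ell$ vanishes on even functions and on the range of $\mathcal L$, while $\ell[q']=-1$. For odd $\nu$,

$$
\mathcal L\nu=\mathcal L_0\nu-w\Big(\int\nu\sin\psi\,d\psi\Big)(q\cos\phi)',\qquad \mathcal L_0\nu=D\,[q\,(\nu/q)']' .
$$

The operator $\mathcal L_0$ is invertible on smooth functions of mean zero and preserves parity. If $\chi$ were zero, $\ell$ would vanish on all smooth odd functions, including $q'$. Hence $\chi\ne0$.

By Eq. (4), $\mathrm d\Theta(p_\theta)[V_\Omega(p_\theta)]=\omega$. Moreover,

$$
V_\Omega(m)=V_\infty(m)-\Omega m'+a(m\sin\phi)',\qquad V_\infty(p_\theta)\to0 .
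$$

Therefore, uniformly in $\theta$,

$$
\omega-\Omega\,\Gamma(p_\theta)\ \longrightarrow\ a\,\ell\big[(q\sin(\phi+\theta))'\big]=a\chi\sin\theta .
$$

Thus $\Gamma_0\to1$ and $\Omega|\Gamma_1|\to a|\chi|/2>0$. This proves (b). ∎

## APPENDIX B: DERIVATION OF LEMMA 2

**1. Short time windows**

By Itô's formula, $m_t$ satisfies the driven FPE plus a martingale. The $k$th Fourier coefficient $M^k$ of this martingale has quadratic variation at most $2Dk^2t/N$. Integration by parts gives

$$
\Big|\int_0^te^{-Dk^2(t-s)}dM_s^k\Big|\le2\sup_{s\le t}|M_s^k| .
$$

Apply the Burkholder and Minkowski inequalities, using $\sum_k k^2(1+k^2)^{-2}<\infty$. On a window of bounded length, the supremum of the $H^{-2}$ norm of the stochastic convolution has $L^{12}$ norm $O(N^{-1/2})$.

By Duhamel's formula and Gronwall's inequality, $m_t$ stays within $\eta$ of the FPE solution restarted at the beginning of the window, except with probability $O(N^{-2})$. We use $O(N)$ deterministic windows, and work on the event that this estimate holds in all of them.

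**2. Confinement and resets**

While the drive is $\Omega+O(\eta)$, take windows long enough for Lemma 1(a) to contract $\Delta$ by one half. Near the cycle, each window gives

$$
\Delta_{\rm end}\le\tfrac12\Delta_{\rm start}+C\eta ,
$$

and $\Theta-\omega t$ changes by $O(\eta)$ within it.

At time zero and at each reset, use one window long enough to bring $\delta_0$, or all the $S^0_{t_*}p_\theta$, into a small neighborhood of the cycle. Its length is bounded, by Lemma 1(c) and compactness. A further time $O(\ln N)$ restores $\Delta\le C\eta$, and this bound persists until the next reset. This proves (b). Adding the phase errors over the $O(\ln^2N)$ windows of a reset proves (d).

**3. Equation for the phase**

The identity $\Theta=\Theta\circ S_1^\Omega-\omega$ extends $\Theta$ smoothly to an $H^{-4}$-neighborhood of the cycle. The map $\phi\mapsto\delta_\phi$ is $C^3$ into $H^{-4}$. We may therefore apply Itô's formula, stopped on leaving a small neighborhood of the cycle. With Eq. (4), it gives

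$$
d\Theta(m_t)=\Big[\omega+u(t)\Gamma(m_t)+\frac{\beta(m_t)}N\Big]dt+dM_t,\qquad d\langle M\rangle_t=\frac{v(m_t)}N\,dt, \tag{B1}
$$

where

$$
\beta(m)=D\int\mathrm d^2\Theta(m)[\delta_\phi',\delta_\phi']\,m(d\phi),\qquad v(m)=2D\int\big(\mathrm d\Theta(m)[\delta_\phi']\big)^2m(d\phi).
$$

The integrands are $C^2$ in $\phi$, so $\Gamma$, $\beta$ and $v$ are Lipschitz in $\|\cdot\|$ near the cycle. The Cauchy–Schwarz inequality gives $v\ge2D\Gamma^2$. By Lemma 1(b), the cycle average $\bar v$ is positive.

**4. Initial diffusion**

This step is a version of the phase-diffusion argument of [10,11]. After an initial time $O(\ln N)$, the phase is deterministic up to $O(\eta\ln N)$. During each later period, $m_t$ follows the cycle to accuracy $O(\eta)$.

Up to time $N$, the term $\beta/N$ in (B1) therefore contributes a constant plus $O(\eta)$, and $\langle M\rangle_N=\bar v+O(\eta)$. Write $M_t=B(\langle M\rangle_t)$ for a Brownian motion $B$. Since $\eta^{1/2}=o(N^{-1/7})$, with probability $1-o(1)$ the phase $\Theta(m_N)$ is within $N^{-1/7}$ of a deterministic angle plus $B(\bar v)$. This wrapped Gaussian has a bounded density, which proves (a).

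**5. Flow operations**

Put $\vartheta_t=\Theta(m_t)-\omega t$, with time counted from the start of the operation. For fixed $\vartheta$, Eq. (5) shows that the period average of $u(t)\Gamma(p_{\vartheta+\omega t})$ equals $(\tau/t_1)Y(\vartheta)$.

During one period, $\vartheta_t$ varies by $O(\eta)$ and $\Delta=O(\eta)$. Replacing $u\Gamma$ by its average thus costs $O(\eta^2)$ per period, plus $O(\eta)$ for a final incomplete period. There are $O(\eta^{-1}\ln N)$ periods.

The integral of $\beta/N$ and the quadratic variation of $M$ are both $O(\eta^2\ln N)$. By the exponential martingale inequality, $\sup|M_t|\le\eta\ln^2N$ except with probability $2\exp(-C^{-1}\ln^3N)$. These probabilities sum to $o(1)$ over all operations. Hence

$$
\vartheta_t=\vartheta_0+\frac{\tau}{t_1}\int_0^tY(\vartheta_s)\,ds+O(\eta\ln^2N),\qquad 0\le t\le t_1 .
$$

The Lipschitz constant of $Y$ is $|\alpha_1|$, and $\omega t_1\in2\pi\mathbb Z$. Gronwall's inequality now gives (c). ∎

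## REFERENCES

[1] S. Shinomoto and Y. Kuramoto, Prog. Theor. Phys. **75**, 1105 (1986).

[2] C. Kurrer and K. Schulten, Phys. Rev. E **51**, 6213 (1995).

[3] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54**, 5585 (1996).

[4] H. Hasegawa, *Dynamical mean-field approximation to coupled active rotator networks subject to white noises*, arXiv:cond-mat/0210473.

[5] I. V. Tyulkina, D. S. Goldobin, L. S. Klimenko and A. Pikovsky, Phys. Rev. Lett. **120**, 264101 (2018); D. S. Goldobin *et al.*, arXiv:1808.07833.

[6] N. Zagli, G. A. Pavliotis, V. Lucarini and A. Alecio, arXiv:2207.07904.

[7] R. Cestnik and A. Pikovsky, arXiv:2207.02302.

[8] D. S. Goldobin and A. V. Dolmatova, arXiv:1908.00230.

[9] E. Hess-Childs and K. Rowan, arXiv:2310.09654; A. Bernou and M. Duerinckx, arXiv:2405.19306.

[10] L. Bertini, G. Giacomin and C. Poquet, Probab. Theory Relat. Fields **160**, 593 (2014).

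[11] E. Luçon and C. Poquet, *Periodicity and longtime diffusion for mean field systems in $\mathbb R^d$*, arXiv preprint (2021).

[12] B. Unger and S. Gugercin, arXiv:1806.09880; A. Zuyev, L. Feng and P. Benner, arXiv:2403.06029.

[13] R. A. DeVore, R. Howard and C. Micchelli, Manuscripta Math. **63**, 469 (1989).

[14] Y. Kawamura, H. Nakao, K. Arai, H. Kori and Y. Kuramoto, Phys. Rev. Lett. **101**, 024101 (2008).

[15] A. T. Winfree, *The Geometry of Biological Time* (Springer, 2001).

[16] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).

[17] D. Ruiz-Balet and E. Zuazua, SIAM Rev. **65**, 735 (2023).

[18] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840 (Springer, 1981).

[19] L. Bertini, G. Giacomin and K. Pakdaman, J. Stat. Phys. **138**, 270 (2010).

[20] G. Giacomin, K. Pakdaman and X. Pellegrin, Nonlinearity **25**, 1247 (2012).

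[21] G. Giacomin, K. Pakdaman, X. Pellegrin and C. Poquet, SIAM J. Math. Anal. **44**, 4165 (2012).
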